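\documentclass[12pt]{article}

\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{}{;}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\argmin}{\operatornamewithlimits{argmin}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\nuc}[1]{\lVert#1\rVert_{nuc}}

\title{Recovering Network Structure from Aggregated Relational Data: Counterexamples and a Short Proof of a Corrected Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
Aggregated relational data (ARD) summarize a network with a few counts per respondent. The main theorem of \cite{aal} bounds the error of a nuclear-norm penalized regression that estimates link probabilities from such data. We show that the theorem is false, so it has no proof at full strength. It fails in its authors' own blockmodel example, and a counting argument shows that no other estimator satisfies it either. We then give a short proof of a corrected statement. For an undirected network in which every agent is surveyed and the mean trait matrix has low rank, a two-step estimator satisfies the same inequality once the penalty is enlarged by a factor of order $\sqrt K$, where $K$ is the number of traits. This factor is necessary up to a logarithm.
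\end{abstract}

\section{Introduction}

Counting friends is cheaper than naming them. \cite{breza2020} use this fact to study networks through aggregated relational data (ARD), in which each respondent reports how many of her contacts have each of $K$ traits. \cite{aal}, henceforth AAL, propose to estimate the matrix of link probabilities from ARD by least squares with a nuclear-norm penalty. Their main theorem, Proposition 1 of their paper, gives a mean squared error of the order of the effective rank of that matrix divided by $K$.

We set out to simplify the proof of this theorem. That cannot be done, because \textbf{the theorem is false as stated}. What we prove in its place has the same form, but it concerns a different estimator and has stronger hypotheses.

This paper has two results. The first is a disproof. We exhibit families of low-rank networks with far more members than there are possible survey responses, so that no estimator can be accurate on all of them. This is the sphere-covering argument of rate-distortion theory \citep[see generally][Chapter 10]{cover}. The second is the corrected bound. Its proof consists of completing a square, three uses of one standard concentration inequality, and the triangle inequality. It does not need restricted strong convexity or the general theory of \cite{nw}, on which AAL rely.

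Several earlier papers are close to ours. \cite{davison} characterize when the kernel of an ARD design hides the communities of a blockmodel, and they analyze spectral clustering of the responses. \cite{tseng} proves upper and lower bounds for estimating link probabilities in a two-community model when the traits form a fixed partition. He also describes a conference presentation by Hayes and coauthors, which we have not seen, that gives spectral bounds for a low-rank expected adjacency matrix when the traits are correlated with its signal subspace. We know of no earlier correction to the theorem of AAL.

Our estimator combines two known ideas. Its first step is a regularized Nystr\"om approximation \citep{williams}. \cite{nakatsukasa} study truncated versions of that approximation for indefinite matrices. \cite{bmr} prove a spectral-norm bound for a truncated version under column sampling, at the same rate as ours up to logarithms. We follow that literature in separating large from small eigenvalues and embedding the leading eigenspace \citep[see also][]{hmt,sw}. The second step, and the argument that turns a spectral-norm bound into a mean squared error bound, are those of \cite{klt}.

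\section{ARD as a Regression Problem}

There are $N_2$ agents, of whom the first $N_1\le N_2$ are surveyed. The binary $K\times N_2$ matrix $W$ records traits and the binary $N_2\times N_1$ matrix $G^*$ records links. The researcher observes $W$ and $Y=WG^*$. Links follow the model
\begin{equation}
g^*_{ij}=\mathbf 1\{\eta_{ij}\le f(\alpha_i,\alpha_j)\}\,\mathbf 1\{i\ne j\}, \label{model}
\end{equation}
with iid shocks $\eta_{ij}$, fixed effects $\alpha_i$, and an arbitrary function $f$. An undirected network has a symmetric $f$ and one shock per unordered pair. The estimand is $M^*=E[G^*]$.

We write $\norm{\cdot}$, $\norm{\cdot}_F$, and $\nuc{\cdot}$ for the spectral, Frobenius, and nuclear norms. The effective rank is $ER(M)=\nuc{M}^2/\norm{M}_F^2$. A prime denotes the transpose, without conjugation.

\subsection{The Claimed Bound}

For a set of matrices $\mathcal M$ chosen in advance, the estimator of AAL is
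\begin{equation}
\hat M\in\argmin_{M\in\mathcal M}\ \tfrac12\norm{Y-WM}_F^2+\lambda\nuc{M}. \label{aalest}
\end{equation}
They assume that the entries of $W$ are independent of each other and of $G^*$, that
\begin{equation}
\nu=\min_j\frac1K\sum_{k=1}^K \operatorname{Var}(W_{kj})>0, \label{nu}
\end{equation}
and that $\lambda\ge\lambda_0=2(\sqrt{N_1}+\sqrt{N_2}+1)(\sqrt{N_2}+\sqrt K)$. After squaring and substituting the definition of $ER$, their conclusion is that
\begin{equation}
\norm{\hat M-M^*}_F^2\le 2048\,\frac{\lambda\nuc{M^*}}{\nu K} \label{claim}
\end{equation}
with probability at least $1-N_2^2\exp(-K\nu^2/8)-\exp(-(\sqrt{N_2}+\sqrt K)/2)$.

Their proof rests on the inequality $\norm{W\Delta}_F^2\ge\nu K\norm{\Delta}_F^2$, which is their Lemma 1. The lemma is stated for a fixed $\Delta$, but it is needed for the estimation error, which depends on $W$. When $K<N_2$ it cannot hold uniformly even over matrices of rank one, because $W$ has a kernel.

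\subsection{Adding a Reconstruction Step}

Suppose that $N_1=N_2=n$ and the network is undirected. Then the researcher knows both $Y'=G^*W'$ and the symmetric $K\times K$ matrix $A=YW'=WG^*W'$. The Nystr\"om approximation of $G^*$ is $Y'A^{-1}Y$. Since $A$ may be nearly singular, we use a ridge inverse, and then we apply the nuclear-norm penalty:
\begin{align}
\tilde G&=Y'A(A^2+\lambda^2I)^{-1}Y, \label{step1}\\
\tilde M&\in\argmin_{M\in\mathcal M}\ \tfrac12\norm{\tilde G-M}_F^2+\frac{6\lambda}{\nu K}\nuc{M}. \label{step2}
\end{align}
Any known positive lower bound for \eqref{nu} may serve as $\nu$, both here and in Proposition \ref{repair}. Appendix \ref{algo} describes the computation.

\section{Why the Bound Fails and What Replaces It}

We give three counterexamples. Each uses the trait design of the simulations in AAL: $W$ has iid Bernoulli$(1/2)$ entries, $K$ is $\sqrt{N_1}$ rounded, and $\lambda=\lambda_0$. Then $\nu=1/4$ and $\lambda_0\le12N_2$. As the population grows with $N_1\ge N_2/2$, the theorem would imply that
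\begin{equation}
\norm{\hat M-M^*}_F^2\le 10^5\,N_2\nuc{M^*}/K \label{claim2}
\end{equation}
with probability tending to one.

\begin{example}[Stochastic Block Model]\label{e1}
Take Example 3 of AAL, which has $N_1=N_2=n$, five equal groups, and link probabilities $.7$ within groups and $.3$ across them. The matrix $M^*+.7I$ is positive semidefinite with trace $.7n$. Hence $\nuc{M^*}\le1.4n$, and the right side of \eqref{claim2} is $o(n^2)$.

Let $\mathcal M$ contain all matrices and let $P$ be the orthogonal projection onto the row space of $W$. Replacing $\hat M$ by $P\hat M$ preserves the fit and increases no singular value. By optimality the singular values are unchanged, so $\norm{P\hat M}_F=\norm{\hat M}_F$ and $\hat M=P\hat M$. The contrasts between groups give four orthonormal eigenvectors $u_t$ of $M^*$, orthogonal to the constant vector, with eigenvalue $.08n-.7$. Therefore
\[
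\norm{\hat M-M^*}_F^2\ge\norm{(I-P)M^*}_F^2\ge(.08n-.7)^2\sum_{t=1}^4(1-u_t'Pu_t).
\]
The matrix $E[P]$ is positive semidefinite, is invariant to relabeling agents, and has trace at most $K$. So $E[u_t'Pu_t]\le K/(n-1)\to0$. By Markov's inequality the squared error is at least $(.0256-o_p(1))n^2$, which contradicts \eqref{claim2}. This lower bound holds for every $\lambda>0$, so no choice of penalty makes the estimator consistent.
\end{example}

The next two examples apply to every estimator, and thus to every choice of $\mathcal M$, scaling of the objective, or post-processing. They share a construction. Let $N_2=2h$ and divide the first $h$ agents into $q$ equal groups. Given $\xi\in\{0,1\}^{h\times q}$, link agent $h+j$ to all members of group $l$ if $\xi_{jl}=1$, and form no other links. We call this the \emph{network $\xi$}. It satisfies \eqref{model} with $\eta_{ij}$ uniform on $(0,1)$ and $f$ binary, and it has $G^*=M^*$. The $h\times h$ block of links between the two halves has rank at most $q$ and Frobenius norm at most $h$. Its nuclear norm is therefore at most $h\sqrt q$.

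\begin{example}[Partial Survey]\label{e2}
Let $N_1=h$ and $q=1$. Then $\nuc{M^*}\le h$ and the right side of \eqref{claim2} is $O(h^2/K)$. All respondents give the same $K$ answers, which are too few to describe the $h$ entries of $\xi$. Proposition \ref{impossible}(a) in Appendix \ref{proofs} shows that for every estimator there is a $\xi$ at which the squared error exceeds $h^2/16$ with probability tending to one. This contradicts \eqref{claim2}, although $ER(M^*)=1$.
\end{example}

\begin{example}[Full Survey]\label{e3}
Let $N_1=2h$ be a large power of four. Let $q$ be the smallest power of two that is at least $32K\log(h+1)$, so that $q$ divides $h$. Then $\nuc{M^*}\le2h\sqrt q$, and the right side of \eqref{claim2} is $O(h^2\sqrt{\log (h)/K})=o(h^2)$. Proposition \ref{impossible}(b) again gives a squared error above $h^2/16$.
\end{example}

\subsection{Mean Squared Error}

Consider an undirected network with $N_1=N_2=n$. Proposition \ref{repair} shows that $\tilde M$ satisfies \eqref{claim}, with $24$ in place of $2048$, when $\lambda$ is at least a constant times $n\sqrt K/\nu$ and the rank of $E[W]$ is at most a constant times $\nu^2K$. For fixed $\nu$ and the smallest such penalty, this gives
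\[
\frac1{n^2}\norm{\tilde M-M^*}_F^2=O\Big(\sqrt{ER(M^*)/K}\Big)
\]
outside an event whose probability is exponentially small in $K$. If $M^*$ has rank $p$ apart from its diagonal, the rate improves to $p/K$ (Corollary \ref{cor}). This is the rate that AAL anticipate from counting parameters, and it covers their blockmodel and random dot product examples.

The counterexamples explain three of our changes. Example \ref{e1} is the reason to change the estimator. Example \ref{e2} shows that the full survey cannot simply be dropped. Example \ref{e3} shows that the larger penalty is needed: for an inequality of the form \eqref{claim} to hold there, $\lambda h\sqrt q/K$ must be at least of order $h^2$. So $\lambda$ must be at least of order $n\sqrt{K/\log n}$, whatever the estimator.

We have not shown that the condition on $E[W]$ is necessary. That matrix has rank one if each trait has its own prevalence, common to all agents, as in the simulations of AAL. If prevalences vary with an agent's type, its rank is at most the number of types.

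\section{Conclusion}

The bound of AAL does not hold for their estimator, and under their hypotheses it cannot hold for any estimator. Low effective rank does permit recovery from ARD when the network is undirected, everyone is surveyed, and the traits satisfy our rank condition. We have not calibrated the constant in our penalty or studied the estimator in simulations. Choosing $\lambda$ from the data would be a useful next step.

\appendix
\section{Estimation Algorithm}\label{algo}

When $\mathcal M$ contains all matrices, \eqref{step2} is solved by soft thresholding of singular values, so no iteration is needed.
\begin{enumerate}
\item Form $A=YW'$ and $\tilde G=Y'A(A^2+\lambda^2I)^{-1}Y$.
\item Compute the singular value decomposition $\tilde G=\sum_t\sigma_tu_tv_t'$.
\item Return $\tilde M=\sum_t\max\{\sigma_t-6\lambda/(\nu K),0\}\,u_tv_t'$.
\end{enumerate}

\section{Proofs and Other Details}\label{proofs}

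We begin with the lower bound used in Examples \ref{e2} and \ref{e3}.

\begin{proposition}\label{impossible}
Let $N_2=2h$, let $q$ divide $h$, and let the binary matrix $W$ have any distribution that does not depend on the network. Suppose that either
\begin{enumerate}
\item[(a)] $N_1=h$, $q=1$, and $h\ge16K\log(h+1)$, or
\item[(b)] $N_1=2h$ and $q\ge32K\log(h+1)$.
\end{enumerate}
Then for every estimator $\check M=\check M(Y,W)$ there is a network $\xi\ne0$ under which
\[
P\big(\norm{\check M-M^*}_F^2>h^2/16\big)\ge1-2e^{-h/16}.
\]
\end{proposition}

\begin{proof}
Fix $W$, put $d=hq$, and draw $\xi$ uniformly from $\{0,1\}^d$. Every entry of $Y$ lies in $\{0,\dots,h\}$. In case (a) the columns of $Y$ coincide, so $Y$ takes at most $(h+1)^K$ values. In case (b) it takes at most $(h+1)^{2hK}$ values. In both cases this number is at most $e^{d/16}$.

Let $x_{jl}$ be the average of row $h+j$ of $\check M$ over the columns in group $l$. Then $x\in\mathbb R^d$ also takes at most $e^{d/16}$ values, and Jensen's inequality gives
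\[
\norm{\check M-M^*}_F^2\ge(h/q)\sum_{j,l}(x_{jl}-\xi_{jl})^2.
\]
If the left side is at most $h^2/16$, the sum is at most $d/16$. Round $x$ to a nearest point of $\{0,1\}^d$. Each coordinate in which the result differs from $\xi$ contributes at least $1/4$ to the sum, so there are at most $d/4$ such coordinates.

By Hoeffding's inequality, $\xi$ is within Hamming distance $d/4$ of a given point with probability at most $e^{-d/8}$. A union bound over the values of $x$ shows that the squared error is at most $h^2/16$ with probability at most $e^{-d/16}$. Now average over $W$. At least half of all $\xi$ are nonzero, so for some nonzero $\xi$ this probability is at most $2e^{-d/16}\le2e^{-h/16}$.
\end{proof}

We turn to the corrected bound.

\begin{proposition}\label{repair}
There are absolute constants $c,C>0$ with the following property. Let $K\le N_1=N_2=n$, let $G^*$ be an undirected network drawn from \eqref{model}, and let $M^*\in\mathcal M$. Suppose that the entries of $W$ are independent of each other and of $G^*$, that \eqref{nu} holds, and that $\rank E[W]\le c\nu^2K$. If $\lambda\ge Cn\sqrt K/\nu$, then with probability at least $1-8\exp(-c\nu^2K)$,
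\[
\norm{\tilde M-M^*}_F^2\le24\,\frac{\lambda\nuc{M^*}}{\nu K}.
\]
\end{proposition}

The proof uses two lemmas. The first is deterministic. It bounds the error of $\tilde G$ in terms of an arbitrary matrix $L$, which plays the role of an approximate left inverse of $W$. The estimator does not use $L$, so we may choose $L$ with knowledge of $G^*$.

\begin{lemma}\label{square}
Let $G^*$ be symmetric and $\lambda>0$. For any real $n\times K$ matrix $L$, with $J=I-LW$,
\[
\norm{G^*-\tilde G}\le\norm{JG^*J'}+\lambda^{-1}\big(\norm{JG^*W'}+\lambda\norm{L}\big)^2.
\]
\end{lemma}

\begin{proof}
Let $Z=A+\mathrm i\lambda I$, where $\mathrm i^2=-1$. Since $A$ is real and symmetric, $\norm{Z^{-1}}\le1/\lambda$ and $\tilde G$ is the real part of $Y'Z^{-1}Y$. Put $D=Y'-LZ=JG^*W'-\mathrm i\lambda L$. Expanding the products gives
\begin{align*}
JG^*J'&=G^*-LY-Y'L'+LAL',\\
DZ^{-1}D'&=Y'Z^{-1}Y-LY-Y'L'+LZL'.
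\end{align*}
Subtract and take real parts to obtain $G^*-\tilde G=JG^*J'-\operatorname{Re}(DZ^{-1}D')$. The last term has norm at most $\norm{D}^2/\lambda$.
\end{proof}

The second lemma is a routine consequence of two standard facts.
\begin{itemize}
\item \emph{Hanson--Wright inequality} \citep[Theorem 1.1]{rv}. Let $z$ have independent mean-zero coordinates with sub-gaussian norms at most $\kappa$, and let $B$ be a fixed matrix. For $t>0$, with probability at least $1-2e^{-t}$, $|z'Bz-E[z'Bz]|$ is at most an absolute constant times $\kappa^2(\sqrt t\norm{B}_F+t\norm{B})$.
\item \emph{Nets} \citep[Lemmas 5.2 and 5.4]{v12}. There is a set of at most $9^m$ unit vectors $v\in\mathbb R^m$ such that $\norm{S}\le2\max_v|v'Sv|$ for every symmetric $m\times m$ matrix $S$.
\end{itemize}

\begin{lemma}\label{quad}
Let $X$ have independent mean-zero entries in $[-1,1]$. Let $B$ be a fixed symmetric matrix and $U$ a fixed matrix with at most $d$ columns, which are orthonormal. For an absolute constant $C_0$, with probability at least $1-2e^{-d}$,
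\[
\norm{U'(XBX'-E[XBX'])U}\le C_0\big(\sqrt d\norm{B}_F+d\norm{B}\big).
\]
The matrix $E[XBX']$ is diagonal, with $k$th entry $\sum_j\operatorname{Var}(X_{kj})B_{jj}$.
\end{lemma}

\begin{proof}
For a unit vector $v$, the coordinates of $z=X'Uv$ are independent with mean zero. By Hoeffding's inequality their sub-gaussian norms are bounded by an absolute constant. Apply the Hanson--Wright inequality with $t=4d$ to each $v$ in the net, and note that $9^de^{-4d}\le e^{-d}$. The formula for the mean follows from independence.
\end{proof}

\begin{proof}[Proof of Proposition \ref{repair}]
Fix $c\in(0,1]$ such that $c/4+C_0(\sqrt{3c}+3c)\le1/2$. Put $C_1=1+2C_0$ and $C=4C_1/\sqrt c$. Write $\mu=E[W]$ and $X=W-\mu$, and let
\[
r=\lfloor c\nu^2K\rfloor,\qquad s=\frac{n}{\nu\sqrt{cK}},\qquad\tau=\frac{\lambda}{\nu K}.
\]
The hypotheses say that $\rank\mu\le r$ and $\lambda\ge4C_1sK$. Since $\nu\le1/4$ and $K\le n$, we also have $3r\le K$, $n\le s\sqrt K$, and $\tau\ge5\sqrt n$. In Steps 1--3 we condition on $G^*$, which does not change the law of $W$.

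\medskip\noindent\emph{Step 1: split the network.}
Let $V$ be spanned by the rows of $\mu$ and by $r$ orthonormal eigenvectors of $G^*$ whose eigenvalues are largest in absolute value. Let $\Pi$ be the orthogonal projection onto $V^\perp$ and set $R=\Pi G^*\Pi$. Then $\mu R=0$, so $WR=XR$. The columns of
\[
G^*-R=(I-\Pi)G^*+\Pi G^*(I-\Pi)
\]
lie in $V+G^*V$, which has dimension at most $3r$. Let the columns of $U$ be an orthonormal basis of that space. From $\norm{R}_F^2+\norm{G^*-R}_F^2=\norm{G^*}_F^2\le n^2$ and the zero diagonal of $G^*$, we get
\begin{equation}
\begin{gathered}
\norm{R}\le\sigma_{r+1}(G^*)\le\frac n{\sqrt{r+1}}\le s,\qquad\norm{R}_F\le s\sqrt K,\\
\sum_j|R_{jj}|\le\nuc{G^*-R}\le n\sqrt{3r}\le sK,
\end{gathered}\label{tail}
\end{equation}
where $\sigma_t$ denotes the $t$th largest singular value.

\medskip\noindent\emph{Step 2: apply Lemma \ref{quad} three times.}
First take $B=R$ and then $B=R^2$, with $d=K$ and the identity in place of $U$. By \eqref{tail}, each of $\sum_j|B_{jj}|$, $\sqrt K\norm{B}_F$, and $K\norm{B}$ is at most $sK$ in the first case and at most $s^2K$ in the second. So with probability at least $1-4e^{-K}$,
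\begin{equation}
\norm{XRX'}\le C_1sK,\qquad\norm{XR}=\norm{XR^2X'}^{1/2}\le C_1s\sqrt K. \label{upper}
\end{equation}
Next let $Q$ be the orthogonal projection of $\mathbb R^K$ onto the complement of the column space of $\mu$, so that $QW=QX$. The matrix $E[X'QX]$ is diagonal with entries $\sum_kQ_{kk}\operatorname{Var}(W_{kj})\ge\nu K-r/4$. Apply the lemma to $X'$, $B=Q$, and $U$, with $d=3c\nu^2K$. By $\norm{Q}_F\le\sqrt K$ and the choice of $c$, with probability at least $1-2e^{-d}$,
\begin{equation}
U'W'WU\succeq U'X'QXU\succeq\big(\nu K-r/4-C_0(\sqrt{dK}+d)\big)I\succeq\frac{\nu K}2I. \label{lower}
\end{equation}

\medskip\noindent\emph{Step 3: apply Lemma \ref{square}.}
Choose $L=U(U'W'WU)^{-1}U'W'$. By \eqref{lower}, $\norm{L}\le\sqrt{2/(\nu K)}$, and hence $1+\sqrt K\norm{L}\le2/\sqrt\nu$. Also $JU=0$, so $JG^*=JR=R-LXR$. Using \eqref{upper} and $\lambda\ge4C_1sK$,
\begin{align*}
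\norm{JG^*J'}&=\norm{R-LXR-RX'L'+LXRX'L'}\le C_1s\big(1+\sqrt K\norm{L}\big)^2\le\tau,\\
\norm{JG^*W'}&=\norm{RX'-LXRX'}\le C_1s\sqrt K\big(1+\sqrt K\norm{L}\big)\le\frac{\lambda}{2\sqrt{\nu K}}.
\end{align*}
Lemma \ref{square} now gives $\norm{G^*-\tilde G}\le\tau+(1/2+\sqrt2)^2\tau\le5\tau$.

\medskip\noindent\emph{Step 4: pass to $M^*$.}
For a unit vector $v$, Hoeffding's inequality gives $P(|v'(G^*-M^*)v|>2\sqrt n)\le2e^{-4n}$, because $\sum_{i<j}(2v_iv_j)^2\le2$. A union bound over the net gives $\norm{G^*-M^*}\le4\sqrt n$ with probability at least $1-2e^{-n}$. Our failure probabilities add up to at most $8\exp(-c\nu^2K)$, and outside those events
\begin{equation}
\norm{\tilde G-M^*}\le5\tau+4\sqrt n\le6\tau. \label{spectral}
\end{equation}
Let $\Delta=\tilde M-M^*$ and compare the objective \eqref{step2} at $\tilde M$ and at $M^*$. By \eqref{spectral} and the duality of the spectral and nuclear norms,
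\begin{align}
\tfrac12\norm{\Delta}_F^2&\le\operatorname{tr}\big((\tilde G-M^*)'\Delta\big)+6\tau\big(\nuc{M^*}-\nuc{\tilde M}\big)\nonumber\\
&\le6\tau\big(\nuc{\Delta}+\nuc{M^*}-\nuc{\tilde M}\big). \label{basic}
\end{align}
By the triangle inequality the right side is at most $12\tau\nuc{M^*}$.
\end{proof}

The rates quoted in the main text follow.

\begin{corollary}\label{cor}
In the setting of Proposition \ref{repair}, take $\lambda=Cn\sqrt K/\nu$. The following hold with probability at least $1-8\exp(-c\nu^2K)$.
\begin{enumerate}
\item[(a)] If $M^*\neq0$, then $n^{-2}\norm{\tilde M-M^*}_F^2\le24C\nu^{-2}\sqrt{ER(M^*)/K}$.
\item[(b)] Suppose that $\mathcal M$ contains a matrix $M_0$ of rank $p\ge1$ that has entries in $[0,1]$ and agrees with $M^*$ off the diagonal. Then $n^{-2}\norm{\tilde M-M^*}_F^2\le(35C)^2\nu^{-4}\,p/K$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (a) follows from $\nuc{M^*}=\sqrt{ER(M^*)}\,\norm{M^*}_F\le n\sqrt{ER(M^*)}$.

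For (b), \eqref{spectral} gives $\norm{\tilde G-M_0}\le5\tau+4\sqrt n+1\le6\tau$. So \eqref{basic} holds with $M_0$ in place of $M^*$ and $\Delta=\tilde M-M_0$. We use the standard decomposition of the error \citep[as in][]{nw}. Obtain $\Delta_2$ by projecting the columns and rows of $\Delta$ onto the orthogonal complements of the column and row spaces of $M_0$, and put $\Delta_1=\Delta-\Delta_2$. Then $\rank\Delta_1\le2p$, $\norm{\Delta_1}_F\le\norm{\Delta}_F$, and
\[
\nuc{\tilde M}\ge\nuc{M_0+\Delta_2}-\nuc{\Delta_1}=\nuc{M_0}+\nuc{\Delta_2}-\nuc{\Delta_1}.
\]
Hence $\tfrac12\norm{\Delta}_F^2\le12\tau\nuc{\Delta_1}\le12\tau\sqrt{2p}\,\norm{\Delta}_F$. It follows that
\[
\norm{\tilde M-M^*}_F\le24\tau\sqrt{2p}+\sqrt n\le35\tau\sqrt p.
\]
Substituting $\tau=Cn/(\nu^2\sqrt K)$ completes the proof.
\end{proof}

\end{document}
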